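# Amplification of Disagreement Between Heterogeneous Belief Systems in Influence Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-dimensional DeGroot model, individuals with different logic matrices come to agree on the axioms of their belief systems, but may keep disagreeing on the topics derived from them. We ask how large this disagreement can be, compared with the disagreement among the conclusions that the individuals would draw alone from the same axioms. We assume a strongly connected network with self-loops, and normalised logic matrices with positive diagonals and a common logic graph. For populations without competing logical interdependencies, we find the worst-case ratio for every logic graph. It is $2d-1$ if the derived topics form an acyclic cascade of depth $d\ge1$, where only topics with several premises count towards the depth. It is infinite if they contain a cycle. With suitable logic matrices, both worst cases are approached on every network. Cycles have a bounded effect if the individuals give each topic in a cycle a common inertia and a self-weight of at least $1/2$. For $k$ mutually dependent derived topics, the sharp ratio is then $2k-1$ with equal inertias and $2^{k+1}-3$ with arbitrary inertias.

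## I. Introduction

Most models of opinion dynamics treat social influence as a force that brings opinions together. In the DeGroot model [1], repeated averaging over a strongly connected and aperiodic network produces a consensus. In the Friedkin–Johnsen model [2], each individual is also anchored to a private opinion, and disagreement persists. Every final opinion is nevertheless a convex combination of the anchors, so discussion never widens the range of opinions.

Parsegov et al. [3] and Friedkin et al. [4] extended these models to logically interdependent topics, encoding a belief system by a logic matrix. Ye, Liu, Wang, Anderson and Cao [5] showed that differences between logic matrices can sustain disagreement without any stubbornness. In their model the axiomatic topics always reach a consensus, while a topic further down a logical cascade may not. They gave necessary and sufficient conditions for consensus on such a topic when its premises are agreed. They explained disagreement as a conflict between private reasoning, which seeks consistency, and social influence, which seeks consensus.

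This explanation suggests a comparison. Let each individual leave the discussion, keep the agreed axioms, and work out their consequences alone. *Can the network disagree more than these private conclusions do, and if so, by how much?* If the final opinions were a compromise between the two processes, the answer would be no.

To our knowledge, this question has not been studied. The criteria in [5] show that the two disagreements vanish together, but do not compare their sizes. Recent quantitative results concern other quantities. Luan et al. [6] prove local robustness of social power under small perturbations of the logic matrices. Tellechea Coluccio et al. [7] bound polarisation in a Friedkin–Johnsen model with symmetric interpersonal coupling between topics.

It is known in other settings that combining several Markov models can produce an outcome that none of them produces alone. Examples include speculative prices [8], Parrondo's paradox [9], and the contagion of optimism of Golub and Morris [10], who also work with a Markov chain that combines a network with individual beliefs. The mechanism in our examples is of this kind. Our contribution is to determine its exact strength for belief systems.

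We first find the worst-case amplification for each logic graph, in the absence of competing logical interdependencies. It is linear in the depth of the cascade, unless some derived topics depend on one another in a circle. In that case an arbitrarily small private disagreement can become almost complete polarisation. We then show that no choice of network rules out either effect. Finally, we give a condition, shared inertia, under which circular arguments have a bounded effect. The bound counts the distinct subset sums of the inertias. It does not depend on the network, the population size, or the smallest logical weight.

Section II introduces the model and the problem. Section III states and interprets the results, Section IV gives an example, and Section V concludes. The proofs are in the Appendix.

## II. Background and Formal Problem Statement

We write $\mathbf 1$ for the vector of ones, $e_p$ for the $p$th unit vector, $|M|$ for the entrywise absolute value of a matrix, and $\rho(M)$ for its spectral radius. Vector inequalities are entrywise. The letters $\mu,\nu,\omega$ denote row vectors, with $\|\mu\|_1=\sum_p|\mu_p|$. For a family $u=(u_1,\dots,u_n)$ of vectors, let $\operatorname{osc}(u)=\max_{i,j}\|u_i-u_j\|_\infty$.

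### A. Graph Theory

A *logic graph* $\mathcal G$ on a set of topics $\mathcal J=\{1,\dots,m\}$ assigns to each topic a set of other topics, called its *premises*. A *chain* is a sequence of topics in which each is followed by one of its premises.

A strongly connected component is *closed* if it contains all premises of its topics, and *open* otherwise. Topics in closed components are *axiomatic* and form the set $\mathcal A$. The other topics are *derived* and form the set $\mathcal D$, which we assume to be nonempty. From every derived topic there is a chain to $\mathcal A$.

A *circular argument* is a cycle of at least two derived topics. It exists exactly when some open component has more than one topic.

### B. The Multi-Dimensional DeGroot Model

There are $n\ge2$ individuals. Individual $i$ has a logic matrix $C_i=[c_{pq,i}]$ and an opinion vector $x_i(t)\in[-1,1]^m$, which evolves as

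$$x_i(t+1)=C_i\sum_{j=1}^n w_{ij}\,x_j(t). \tag{1}$$

**Assumption 1.** For all $i$ and $p$, $c_{pp,i}>0$ and $\sum_q|c_{pq,i}|=1$. For $q\ne p$, $c_{pq,i}\neq0$ if and only if $q$ is a premise of $p$ in a logic graph $\mathcal G$ common to all individuals.

**Assumption 2.** The matrix $W=[w_{ij}]$ is row-stochastic and irreducible, with positive diagonal.

These are the assumptions of [5]. The eigenvalue condition also listed there follows from Gershgorin's theorem and $\|C_i\|_\infty=1$. An *instance* consists of $W$, the $C_i$ and the initial opinions, subject to Assumptions 1 and 2. Following [5], there are *competing logical interdependencies* on topic $p$ if $c_{pq,i}c_{pq,j}<0$ for some $q,i,j$.

**Theorem 1** ([5, Theorems 2 and 3])**.** *In every instance the opinions converge. On each axiomatic topic $a$, all individuals have the same limit $\alpha_a$.*

The second statement is the result of [5] for irreducible logic matrices, applied to each closed component.

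### C. Objective Statement

List the axiomatic topics first, so that

$$C_i=\begin{bmatrix}A_i&0\\ B_i&Q_i\end{bmatrix}.$$

We call $Q_i$ the *derived block*. The $C_i$ share a zero pattern, and every derived topic has a chain to $\mathcal A$. Hence every product of $|\mathcal D|$ of the matrices $|Q_i|$ has infinity norm less than one, and long products of the $Q_i$ decay geometrically.

Let $x_i\in\mathbb R^{\mathcal D}$ be the final opinions of individual $i$ on the derived topics. Suppose that $i$ now withdraws and repeatedly applies $C_i$ alone. The axiomatic opinions do not move, since $A_i\alpha=\alpha$. The derived opinions converge to the *private conclusion*

$$z_i=(I-Q_i)^{-1}B_i\alpha. \tag{2}$$

This vector depends on the discussion only through the agreed axioms. We write $x_i^p,z_i^p$ for the entries, and set $x_i^a=z_i^a=\alpha_a$ for $a\in\mathcal A$.

**Definition 1.** The *public disagreement* is $\Delta=\operatorname{osc}(x)$, and the *private disagreement* is $\delta=\operatorname{osc}(z)$.

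Both lie in $[0,2]$. Passing to the limit in (1) gives

$$x_i=Q_i\sum_jw_{ij}x_j+(I-Q_i)z_i. \tag{3}$$

The solution of (3) is unique, because the decay of products gives $\rho(M)<1$ for the block matrix $M=[w_{ij}Q_i]$. It follows that $\Delta=0$ if and only if $\delta=0$. This restates the criterion of [5] for consensus on all topics.

**Objective 1.** *Determine the supremum of the amplification $\Delta/\delta$, over instances with $\delta>0$, in terms of the structure of the belief systems.*

Equation (3) is a Friedkin–Johnsen equilibrium with anchors $z_i$ and matrix-valued susceptibilities $Q_i$. With one derived topic the susceptibilities are scalars, and $\Delta\le\delta$. Any amplification must therefore come from interaction between derived topics.

## III. Main Results

We consider in turn the logic graph, the influence network, and the numerical weights within circular arguments.

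### A. The Role of the Logic Graph

**Definition 2.** A derived topic is *contestable* if it has at least two premises, or if there are competing logical interdependencies on it. When there is no circular argument, the *depth* $d$ is the largest number of contestable topics on a chain.

Without competing logical interdependencies, $d$ depends only on $\mathcal G$.

**Theorem 2.** *Consider an instance with no circular argument and depth $d$. If $d=0$, then $\Delta=\delta=0$. Otherwise,*

$$\Delta\le(2d-1)\,\delta .$$

The next result shows that the constant is exact for each graph, and that circular arguments must be excluded.

**Theorem 3.** *Fix a logic graph $\mathcal G$. Consider all instances with this graph and no competing logical interdependencies.*

1. *If $\mathcal G$ has no circular argument and has depth $d\ge1$, then $\sup\Delta/\delta=2d-1$.*
2. *If $\mathcal G$ has a circular argument, then for every $\varepsilon>0$ some such instance has $\delta<\varepsilon$ and $\Delta>2-\varepsilon$.*

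*Both statements remain true if only two distinct logic matrices are allowed.*

If every derived topic has at least two premises, Theorem 2 shows that allowing competing interdependencies does not change these answers.

### B. The Role of the Influence Network

The proof of Theorem 3 uses networks close to a directed ring. One might hope that well-connected networks behave better. When the logic graph may be chosen, they do not.

**Theorem 4.** *Fix any $W$ satisfying Assumption 2, with $n\geq 2$.*

1. *For each $d\ge1$, the supremum of $\Delta/\delta$ over instances on $W$ with no circular argument and depth $d$ is $2d-1$. It is approached with two distinct nonnegative logic matrices.*
2. *Let $\xi\in(-1,1)^n$. There is a sequence of instances on $W$, with four topics and no competing logical interdependencies, along which*
$$z_i^p\to-1\ \text{ for all } i \text{ and all } p\in\mathcal D,\qquad x_i^4\to\xi_i\ \text{ for all } i.$$

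Thus, on any network, individuals who privately reject a statement with almost full conviction can display essentially any profile of public opinions on it. The matrices for Statement 2 are

$$C_i=\begin{bmatrix}
1&0&0&0\\
a_i&\frac23-a_i&\frac13&0\\
-\varepsilon^2&b_i&1-b_i-\varepsilon^2&0\\
-(1-\varepsilon)\frac{1-\xi_i}{2}&(1-\varepsilon)\frac{1+\xi_i}{2}&0&\varepsilon
\end{bmatrix}, \tag{4}$$

where $(a_1,b_1)=(\varepsilon,\varepsilon^2)$ and $(a_i,b_i)=(\varepsilon^3,\frac13)$ for $i\ge2$. All initial opinions on Topic 1 equal $1$, and $\varepsilon\to0$.

### C. Circular Arguments with Shared Inertia

Mutual dependence between beliefs is common, so we want a bound that allows it.

**Assumption 3** (Shared inertia)**.** For each open component $\mathcal S$ with at least two topics, there are positive numbers $\pi_p$, $p\in\mathcal S$, such that for all individuals $i$ and all $q\in\mathcal S$,

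$$\sum_{p\in\mathcal S}\pi_p|c_{pq,i}|\le\pi_q\qquad\text{and}\qquad c_{qq,i}\ge\tfrac12 .$$

The first inequality holds, for example, when the logic is *reciprocal*, meaning that $\pi_p|c_{pq,i}|=\pi_q|c_{qp,i}|$ within $\mathcal S$. A tension between two topics then moves each in inverse proportion to its inertia $\pi_p$. Individuals agree on which beliefs are harder to move, but may differ on the signs and strengths of the links. A related hypothesis, a common left eigenvector of the logic matrices, is used in [6] to study social power.

Let $N(\mathcal S)$ be the number of distinct values of $\sum_{p\in T}\pi_p$ as $T$ ranges over the nonempty subsets of $\mathcal S$. For a single topic, $N(\mathcal S)=1$. Let $H$ be the maximum, over chains, of the sum of $N(\mathcal S)$ over the open components that the chain visits.

**Theorem 5.** *Every instance satisfying Assumption 3 has*

$$\Delta\le(2H-1)\,\delta .$$

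Subset sums may look like an artefact of the proof. The following result shows that they give the true worst case.

**Theorem 6.** *Let the derived topics form one open component with $k\ge2$ topics, partitioned into tiers of sizes $k_1,\dots,k_r$. Consider all instances, of any population size, that satisfy Assumption 3 with inertias constant on each tier. Then*

$$\sup\frac{\Delta}{\delta}=2\prod_{l=1}^r(k_l+1)-3 .$$

*In particular, the supremum is $2k-1$ for equal inertias and $2^{k+1}-3$ for arbitrary inertias. It is approached with nonnegative reciprocal logic.*

Sharing the inertias is also necessary, in the following sense.

**Corollary 1.** *Let $P_1,\dots,P_h$ be irreducible row-stochastic $k\times k$ matrices, $k\ge2$, with a common zero pattern and diagonal entries above $1/2$. Let $\kappa_\varepsilon$ be the supremum of $\Delta/\delta$ over instances whose derived blocks belong to $\{(1-\varepsilon)P_1,\dots,(1-\varepsilon)P_h\}$.*

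1. *If the $P_j$ have a common stationary distribution, then $\kappa_\varepsilon\le2^{k+1}-3$ for all small $\varepsilon>0$.*
2. *Otherwise, $\kappa_\varepsilon=\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

### D. Discussion and Social Interpretations

An individual reasoning alone uses one belief system for every step of an argument. In a network, the steps can be supplied by different people. One person may be generous about a premise and cautious about what follows from it, while another is the reverse. Their private conclusions nearly agree because these tendencies cancel. Discussion can join the generous steps into one argument and the cautious steps into another. Each contestable topic after the first can then add $\delta$ at both ends of the range of opinions, which gives $2d-1$.

A circular argument lets the same steps be used repeatedly. In (4), individual 1 lets Topic 3 govern Topic 2, so his or her small favourable weight $a_1$ has little private effect. The others carry opinions on Topic 2 back to Topic 3, and the favourable contribution accumulates. Individual 1 thereby reverses a conclusion that everyone, including individual 1, holds privately.

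Shared inertia limits this repetition. Tracing an opinion back to the axioms then resembles water running downhill between tanks with cross-sections $\pi_p$. A narrow tank can still be reused as a conduit between wider ones. With $\pi_1\gg\pi_2\gg\pi_3$, almost all the water can be made to follow the route $3,2,3,1,3,2,3$, which is the order in which the discs move in the Tower of Hanoi. This is the source of the exponential constant.

**Remark 1.** Weighted sums of sorted coordinates are a known way to bound the total motion of an averaging system [11]; see also the $s$-energy of [12]. The proof of Theorem 5 combines this idea with the Lorenz-type curve of Lovász and Simonovits [13]. The additional step is to sample the curve at every subset sum, which removes all dependence on the ratios of the inertias. Water tanks are used for other extremal problems about averaging in [14], [15].

## IV. Numerical Example

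Take two individuals with $w_{ij}=1/2$, and use (4) with $\varepsilon=0.01$ and $\xi=(0.9,-0.9)$. The mean opinion vector evolves under $(C_1+C_2)/2$, so the limits can be computed directly. To three decimals, they are as follows.

| | Topic 2 | Topic 3 | Topic 4 |
|---|---|---|---|
| Private conclusion $z_1$ | $-0.887$ | $-0.943$ | $-0.892$ |
| Private conclusion $z_2$ | $-0.980$ | $-0.980$ | $-0.999$ |
| Final opinion $x_1$ | $0.924$ | $0.922$ | $0.818$ |
| Final opinion $x_2$ | $0.923$ | $0.922$ | $-0.895$ |

Alone, both individuals firmly reject all three statements. Together, they accept the first two and polarise on the third. Here $\delta\approx0.107$ and $\Delta\approx1.714$, a ratio of about $16$. With three derived topics and no circular argument, the ratio could not exceed $5$. With the present graph and shared inertia, it could not exceed $7$.

## V. Conclusion

We have compared the disagreement in an influence network with the disagreement among its members' private conclusions. Discussion can enlarge disagreement by a factor linear in the depth of an acyclic cascade, and without bound when there is a circular argument. Shared inertia restores a bound, whose sharp value for one open component ranges from linear to exponential in the number of topics. These are worst-case results. We have not determined how many individuals are needed to approach the constant in Theorem 6, or how large the amplification is for random logic matrices.

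## Appendix

We begin with two lemmas that relate amplification to the length of an orbit. For a finite family $\mathcal Q$ of square matrices, an *orbit* is a finite sequence with $\mu_0=e_p^\top$ for some $p$ and $\mu_{t+1}=\mu_tQ^{(t)}$, where $Q^{(t)}\in\mathcal Q$. Its *length* is $\sum_t\|\mu_t-\mu_{t+1}\|_1$. Let $L(\mathcal Q)$ be the supremum of these lengths.

**Lemma 1.** *Every instance satisfies $\Delta\le L(\{Q_1,\dots,Q_n\})\,\delta$.*

*Proof.* Choose $c$ with $\|z_i-c\|_\infty\le\delta/2$ for all $i$. Equation (3) is unchanged when $c$ is subtracted from every $x_i$ and $z_i$. Let $i_0=i,i_1,\dots$ be the Markov chain with transition matrix $W$, and put $\mu_t=e_p^\top Q_{i_0}\cdots Q_{i_{t-1}}$. Iterating (3), and using the decay of products, gives

$$x_i^p-c^p=\mathbb E\sum_{t\ge0}(\mu_t-\mu_{t+1})(z_{i_t}-c).$$

Hence $|x_i^p-c^p|\le L\delta/2$ for all $i$ and $p$. ∎

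Call a finite family *admissible* if its matrices are nonnegative, share a zero pattern, have positive diagonals, and have all row sums below one.

**Lemma 2.** *Let $\mathcal Q$ be admissible.*

1. *Let $W$ satisfy Assumption 2, let $Q_i\in\mathcal Q$, and let $u_i$ be arbitrary vectors. Let $v$ solve*
$$v_i=Q_i\sum_jw_{ij}v_j+(I-Q_i)u_i. \tag{5}$$
*For small $\eta>0$ there is an instance on $W$ with derived blocks $Q_i$, $z_i=\eta u_i$ and $x_i=\eta v_i$. Each $C_i$ is nonnegative and depends only on $Q_i$, $u_i$ and $\eta$.*
2. *The supremum of $\Delta/\delta$ over instances with derived blocks in $\mathcal Q$ equals $L(\mathcal Q)$, and is approached with nonnegative logic matrices.*

*Proof. Item 1.* Add two topics without premises, on which everyone starts at $+1$ and $-1$ respectively. Give them the columns

$$\tfrac12(I-Q_i)(\mathbf 1+\eta u_i)\qquad\text{and}\qquad\tfrac12(I-Q_i)(\mathbf 1-\eta u_i)$$

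in $B_i$. These columns are positive for small $\eta$, and they complete the row sums to one. Also $B_i\alpha=\eta(I-Q_i)u_i$. The claim follows from (2) and (3).

*Item 2.* Lemma 1 gives the upper bound. For the lower bound, take an orbit of length $\ell$, generated by $Q^{(0)},\dots,Q^{(T-1)}$. Extending it does not reduce its length, so we may assume $\|\mu_T\|_1\le\varepsilon$.

Place individuals $0,\dots,2T-1$ on a ring, with $w_{i,i+1}=1$ and indices modulo $2T$. For $t<T$, give individuals $t$ and $T+t$ the block $Q^{(t)}$. Choose $u_t=-u_{T+t}$ with entries $\pm1$ such that $(\mu_t-\mu_{t+1})u_t=\|\mu_t-\mu_{t+1}\|_1$.

By symmetry and uniqueness, the solution of (5) has $v_T=-v_0$. Iterating (5) gives $v_0^p=\ell+\mu_Tv_T$, so $\|v_0\|_\infty\ge\ell/(1+\varepsilon)$. Since $\operatorname{osc}(u)=2$,

$$\operatorname{osc}(v)/\operatorname{osc}(u)\ge\ell/(1+\varepsilon).$$

Adding small self-loops to $W$ changes $v$ arbitrarily little. Now apply Item 1. ∎

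### A. Proof of Theorem 2

Let $I_p=[\min_iz_i^p,\max_iz_i^p]$, let $\delta_p$ be its length, and let $g_p=\max_i\operatorname{dist}(x_i^p,I_p)$. Put $\bar x_i^q=\sum_jw_{ij}x_j^q$, which is also within $g_q$ of $I_q$.

Fix a derived topic $p$, and choose $i$ maximising $x_i^p$. For each premise $q$, put $b_q=c_{pq,i}/(1-c_{pp,i})$, so that $\sum_q|b_q|=1$. Since $\bar x_i^p\le x_i^p$, the equilibrium equations give

$$x_i^p\le\sum_qb_q\bar x_i^q,\qquad z_i^p=\sum_qb_qz_i^q. \tag{6}$$

The reverse inequality holds at a minimising individual. As $|\bar x_i^q-z_i^q|\le g_q+\delta_q$, we obtain

$$g_p\le\max_{q\text{ premise of }p}(g_q+\delta_q). \tag{7}$$

If $p$ is not contestable, it has a single premise $q$, and $b_q=\pm1$ is the same for everyone. Then $I_p=b_qI_q$, and (6) gives

$$g_p\le g_q,\qquad\delta_p=\delta_q. \tag{8}$$

Let $d_p$ be the largest number of contestable topics on a chain starting at $p$. We claim that $g_p=\delta_p=0$ if $d_p=0$, and that $g_p\le(d_p-1)\delta$ otherwise. In both cases the claim implies $g_p+\delta_p\le d_p\delta$.

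The claim holds on $\mathcal A$. Since there is no circular argument, we may proceed by induction, treating premises first. For contestable $p$, use (7) and $d_q\le d_p-1$. For other $p$, use (8) and $d_q=d_p$. This proves the claim. The theorem follows from $|x_i^p-x_j^p|\le\delta_p+2g_p$. ∎

### B. Proof of Theorem 3

Every row not specified below is nonnegative, satisfies Assumption 1, and is the same for all individuals. All axiomatic opinions start at $1$, so $\alpha=\mathbf 1$. The individuals are $0,\dots,2\ell-1$, with $\ell$ chosen below and $w_{i,i+1}=1$ modulo $2\ell$.

The specified rows will have zeros in some positions where Assumption 1 requires nonzero entries. These positions are the same for everyone, and every derived topic keeps a chain to $\mathcal A$. Therefore (2) and (3) remain uniquely solvable, and their solutions are continuous in the data. At the end, we fill the missing positions with a small common positive number, renormalise, and add small self-loops to $W$. This gives an instance without competing interdependencies, and changes $\Delta$ and $\delta$ arbitrarily little.

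*Statement 1.* Theorem 2 gives the upper bound. Choose a chain $p_0,\dots,p_\ell$ containing $d$ contestable topics, with only $p_\ell$ axiomatic. Define $f_0,\dots,f_{\ell-1}$ as follows. At the contestable topics, read backwards from the axiom, the values are $1,-2,2,-2,\dots$. Elsewhere they are zero. Then

$$\Big|\sum_{s\ge t}f_s\Big|\le1\ \text{ for all }t,\qquad\sum_t|f_t|=2d-1 .$$

For $t<\ell$, choose $\sigma_t=-\sigma_{\ell+t}\in\{\pm1\}$ with $\sigma_tf_t=|f_t|$.

If $p_t$ is not contestable, its row has weight $1$ on $p_{t+1}$. Otherwise, individual $i$ puts weight $1-\theta_{t,i}$ on $p_{t+1}$ and weight $-\theta_{t,i}$ on a fixed second premise, where

$$\theta_{t,i}=\eta(3-\sigma_if_t)>0 .$$

There are two logic matrices, one for each value of $\sigma_i$.

At $\eta=0$ all entries of $x$ and $z$ equal $1$, and the solutions are smooth in $\eta$ near $0$. So all entries are $1+O(\eta)$. Setting $\theta_{t,i}=0$ at topics that are not contestable, we get

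$$z_i^{p_t}=z_i^{p_{t+1}}-2\theta_{t,i}+O(\eta^2),\qquad x_i^{p_t}=x_{i+1}^{p_{t+1}}-2\theta_{t,i}+O(\eta^2).$$

Summing the first recursion shows that private conclusions on the chain differ by at most $4\eta+O(\eta^2)$. All other topics have common rows, so they inherit this bound from their premises. Summing the second recursion gives

$$x_0^{p_0}-x_\ell^{p_0}=2\eta\sum_t(\sigma_t-\sigma_{\ell+t})f_t+O(\eta^2)=4\eta(2d-1)+O(\eta^2).$$

Let $\eta\to0$.

*Statement 2.* Take a cycle of distinct derived topics $p_0,\dots,p_{\ell-1}$, and a shortest chain from this cycle to $\mathcal A$. Relabel so that the chain starts at $p_0$, and call its second topic $r$. Let every later derived topic on that chain put weight $1$ on its successor. Then $x_i^r=z_i^r=1$.

Let $p_1,\dots,p_{\ell-1}$ put weight $1$ on their successors in the cycle. In row $p_0$, individual $i$ puts weight $\beta_i$ on $r$ and weight $-(1-\beta_i)$ on $p_1$. Here $\beta_0=\beta\in(0,1)$, and $\beta_i=\beta^2$ for $i\neq0$.

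On the cycle, the private conclusions are $\beta_i/(2-\beta_i)\in(0,\beta]$. On each unspecified derived topic, they are a convex combination of the values on the specified and axiomatic topics, with coefficients independent of $i$. Thus $\delta\le\beta$. The final opinions satisfy

$$x_0^{p_0}=\beta-(1-\beta)x_\ell^{p_0},\qquad x_\ell^{p_0}=\beta^2-(1-\beta^2)x_0^{p_0}.$$

Hence $x_0^{p_0}=(1-\beta+\beta^2)/(1+\beta-\beta^2)\to1$ and $x_\ell^{p_0}\to-1$ as $\beta\to0$. ∎

### C. Proof of Theorem 4

*Statement 1.* Theorem 2 gives the upper bound. Choose signs $\sigma_i\in\{\pm1\}$, not all equal. Take derived topics $p_1,\dots,p_{d-1}$, $q_1,\dots,q_{d-1}$ and $r$, and put

$$u_i^{p_k}=u_i^{q_k}=(-1)^k\sigma_i,\qquad u_i^r=(-1)^d\sigma_i .$$

With the convention $e_{p_0}=e_{q_0}=0$, define $Q_i$ by its rows:

- Row $p_k$ is $e_{p_{k-1}}^\top$ if $u_i^{p_k}=1$, and $e_{p_k}^\top$ otherwise.
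- Row $q_k$ is $e_{q_{k-1}}^\top$ if $u_i^{q_k}=-1$, and $e_{q_k}^\top$ otherwise.
- Row $r$ is $e_{p_{d-1}}^\top$ if $u_i^r=1$, and $e_{q_{d-1}}^\top$ otherwise.

Ordered by topic, $M=[w_{ij}Q_i]$ is block triangular. Each diagonal block is $W$ with at least one row replaced by zero. As $W$ is irreducible, $\rho(M)<1$. Substitution shows that the unique solution of (5) is

$$v_i^{p_k}=2k-1,\qquad v_i^{q_k}=-(2k-1),\qquad v_i^r=(2d-1)u_i^r .$$

Therefore $\operatorname{osc}(v)/\operatorname{osc}(u)=2d-1$.

Let $Q^\circ\ge0$ have row sums below one, and be positive exactly on the diagonal and where some $Q_i$ is positive. The matrices $(1-\varepsilon)Q_i+\varepsilon Q^\circ$ are admissible, and the solution of (5) is continuous at $\varepsilon=0$. Lemma 2, Item 1, now gives instances with two nonnegative logic matrices and ratio tending to $2d-1$. They have no circular argument. Every derived topic has both axioms as premises, so the depth is $d$.

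*Statement 2.* Use (4) with $\varepsilon\le1/6$. Superscripts on $x,y,z,\zeta$ denote topics. With $\zeta_i^p=1+z_i^p$, equation (2) gives

$$\zeta_i^2=\frac{2a_i}{a_i+\dfrac{\varepsilon^2}{3(b_i+\varepsilon^2)}},\qquad \zeta_i^3=\frac{b_i}{b_i+\varepsilon^2}\,\zeta_i^2,\qquad\zeta_i^4=\frac{1+\xi_i}{2}\,\zeta_i^2 .$$

For both choices of $(a_i,b_i)$, these numbers lie in $[0,12\varepsilon]$.

For the final opinions, put $y_i^p=1-x_i^p$ for $p\in\{2,3\}$. Then $y=M'y+g$, where $M'$ has entries $w_{ij}c_{pq,i}$ for $p,q\in\{2,3\}$. The vector $g$ equals $0$ on Topic 2 and $2\varepsilon^2$ on Topic 3.

View $M'$ as a killed Markov chain on pairs (individual, topic). From Topic 3, the chain can walk to individual 2 without changing topic, and then switch to Topic 2. From Topic 2, it can walk to individual 1, where it is killed with probability $\varepsilon$. The logic entries used before the killing are at least $1/3$. So, from every state, the chain is killed within $2n$ steps with probability at least $c\varepsilon$, where $c>0$ depends only on $W$. Consequently

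$$\|y\|_\infty\le\frac{2n}{c\varepsilon}\cdot2\varepsilon^2=O(\varepsilon).$$

The last row of (4) now gives $x_i^4=\xi_i+O(\varepsilon)$. ∎

### D. Proof of Theorem 5

We construct a norm that decreases at each step of an orbit by at least the distance moved.

**Lemma 3.** *Let $\pi$ be a positive vector whose nonempty subsets have $N$ distinct sums. There is a norm $\Psi$ with $\Psi(\mu)\le(2N-1)\|\mu\|_1$ such that*

$$\Psi(\mu R)+\|\mu-\mu R\|_1\le\Psi(\mu) \tag{9}$$

*for every $\mu$ and every real matrix $R$ with $|R|\mathbf 1\le\mathbf 1$, $\pi^\top|R|\le\pi^\top$ and diagonal entries at least $1/2$.*

*Proof.* Write $\pi(T)=\sum_{p\in T}\pi_p$. Let $\Sigma$ be the set of these sums over nonempty $T$, and let $s_*$ be the largest. For $s\in\Sigma$, define the norm

$$\Lambda_s(\mu)=\max\{\mu u:\ \|u\|_\infty\le1,\ \pi^\top|u|\le s\}.$$

Then $\Lambda_s(\mu)\le\Lambda_{s_*}(\mu)=\|\mu\|_1$. Set

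$$\Psi=\Lambda_{s_*}+2\sum_{s\in\Sigma\setminus\{s_*\}}\Lambda_s .$$

The bound on $\Psi$ is immediate. The map $u\mapsto Ru$ preserves both constraints defining $\Lambda_s$, so

$$\Lambda_s(\mu R)\le\Lambda_s(\mu)\quad\text{for every }s\in\Sigma. \tag{10}$$

*Step 1: reduction to level sets.* Conjugating $R$ by a diagonal sign matrix preserves the hypotheses, and $\Psi$ is unchanged by changes of sign. We may therefore assume $\mu\ge0$.

Let $\nu^T$ have entries $\pi_p$ on $T$ and zero elsewhere. Using the level sets of $\mu_p/\pi_p$, write $\mu=\sum_l\lambda_l\nu^{T_l}$ with $\lambda_l\ge0$ and nested nonempty sets $T_l$. Construct $u$ by raising its coordinates from $0$ to $1$, in decreasing order of $\mu_p/\pi_p$, until $\pi^\top u=s$. This single vector attains $\Lambda_s(\nu^{T_l})=\min\{s,\pi(T_l)\}$ for every $l$. Hence

$$\Psi(\mu)=\sum_l\lambda_l\Psi(\nu^{T_l}).$$

The left side of (9) is subadditive and positively homogeneous in $\mu$. It thus suffices to prove (9) for $\mu=\nu=\nu^T$.

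*Step 2: one level set.* Put $s=\pi(T)$, $P=2R-I$ and $\omega=\nu P$, so that $\nu R=(\nu+\omega)/2$. The diagonal condition gives $|P|=2|R|-I$. Hence $|P|\mathbf 1\le\mathbf 1$ and $\pi^\top|P|\le\pi^\top$, which imply

$$\|\omega\|_1\le s,\qquad|\omega_p|\le\pi_p\ \text{ for all }p.$$

Suppose first that $T$ contains all indices. Then $\|\nu+\omega\|_1+\|\nu-\omega\|_1=2s_*$, that is,

$$\Lambda_{s_*}(\nu R)+\|\nu-\nu R\|_1=\Lambda_{s_*}(\nu).$$

Applying (10) to the other terms of $\Psi$ proves (9).

Otherwise $s<s_*$, and $\Lambda_s$ has coefficient $2$ in $\Psi$. Let $b=\sum_{p\in T}\max\{\omega_p,0\}$. Then

$$\|\nu-\omega\|_1=(s-b)+(\|\omega\|_1-b)\le2(s-b).$$

Moreover, $|\nu_p+\omega_p|$ is at most $\pi_p+\max\{\omega_p,0\}$ on $T$, and at most $\pi_p$ off $T$. This gives $\Lambda_s(\nu+\omega)\le s+b$. Therefore

$$2\Lambda_s(\nu R)+\|\nu-\nu R\|_1\le(s+b)+(s-b)=2\Lambda_s(\nu).$$

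Again, (10) handles the other terms. ∎

We now prove the theorem. For an open component $\mathcal S$ with at least two topics, let $\Psi_{\mathcal S}$ be the norm of Lemma 3. For a single topic, let $\Psi_{\mathcal S}$ be the absolute value; then (9) holds for every $R\in[0,1]$.

Define $H_{\mathcal S}$ as $H$ was defined, but using only chains that start in $\mathcal S$. Put $H'_{\mathcal S}=H_{\mathcal S}-N(\mathcal S)\ge0$. If another open component $\mathcal T$ contains a premise of a topic in $\mathcal S$, then $H_{\mathcal T}\le H'_{\mathcal S}$. Writing $\mu_{\mathcal S}$ for the restriction of $\mu$ to $\mathcal S$, define the norm

$$V(\mu)=\sum_{\mathcal S}\Big(\Psi_{\mathcal S}(\mu_{\mathcal S})+2H'_{\mathcal S}\|\mu_{\mathcal S}\|_1\Big)\le\sum_{\mathcal S}(2H_{\mathcal S}-1)\|\mu_{\mathcal S}\|_1. \tag{11}$$

We claim that

$$V(\mu Q_i)+\|\mu-\mu Q_i\|_1\le V(\mu). \tag{12}$$

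The left side is subadditive, and the right side is additive over components. So we may assume that $\mu$ is supported on one component $\mathcal S$. Write $\mu Q_i=\mu R+\mu'$, where $R$ is the diagonal block for $\mathcal S$ and $\mu'$ is supported on the other components. Assumption 1 gives $\|\mu R\|_1+\|\mu'\|_1\le\|\mu\|_1$, and (11) gives $V(\mu')+\|\mu'\|_1\le2H'_{\mathcal S}\|\mu'\|_1$. The left side of (12) is therefore at most

$$\Psi_{\mathcal S}(\mu R)+\|\mu-\mu R\|_1+2H'_{\mathcal S}\big(\|\mu R\|_1+\|\mu'\|_1\big),$$

which is at most $V(\mu)$ by (9).

Summing (12) along an orbit bounds its length by $V(e_p^\top)\le2H-1$. Lemma 1 completes the proof. ∎

### E. Proof of Theorem 6

A subset sum is determined by the number of topics taken from each tier. Hence $H\le F_*:=\prod_l(k_l+1)-1$, and Theorem 5 gives the upper bound $2F_*-1$. For the lower bound we construct long orbits.

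*Part 1: levelling.* Regard topic $p$ as a tank holding mass $\mu_p$ at level $\mu_p/\pi_p$. Add a drain, labelled $0$, whose level is always zero.

*Levelling* two tanks $p,q$ redistributes their combined mass in proportion to $\pi_p$ and $\pi_q$. Levelling $p$ with the drain empties $p$. Each operation has the form $\mu\mapsto\mu E$, where $E$ is nonnegative and reciprocal, with row sums at most one. It is also the orthogonal projection onto the subspace where the two levels agree, for the inner product $\sum_p\mu_p\nu_p/\pi_p$.

A *schedule* is a finite sequence of levellings, started with unit mass in one tank. Its *flow* $F$ is the total mass moved. A transfer between tanks contributes twice its mass to the length of the orbit. A transfer to the drain contributes its mass once, and these transfers total at most one. So the length is at least $2F-1$.

To *level a line* of tanks, possibly ending at the drain, we level its consecutive pairs cyclically, many times. Powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges [16]. The levels along the line therefore tend to a common value, which is zero if the line ends at the drain. The flow across a link is at least the absolute change in the total mass on the part of the line preceding that link.

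*Part 2: schedules with flow approaching $F_*$.* We use induction on the number of tiers. With one tier, start in tank $1$ and level the line $1,\dots,k_1,0$. The net flow across each of its $k_1$ links tends to one.

Now suppose that inertias and a schedule of flow $F$, starting in tank $p_0$, have been fixed for some tiers. Add a tier of $h$ tanks $q_1,\dots,q_h$ with a common small inertia $\tau$. Start with unit mass in $q_1$, and proceed as follows.

1. Level the line $q_1,\dots,q_h,p_0$.
2. Replace each levelling of a pair $p,p'$ in the old schedule by a levelling of the line $p,q_1,\dots,q_h,p'$. Here $p'$ may be the drain.

Consider first the limiting states, in which each line is levelled exactly. After each stage the new tanks hold total mass $O(\tau)$. As $\tau\to0$, the masses in the old tanks after each stage converge to those of the old schedule.

In the first stage, the net flow across each of the $h$ links tends to one. In each later stage, the net flow across each of the $h+1$ links tends to the mass moved by the replaced operation. Choose $\tau$ small, and then use sufficiently many rounds in each of the finitely many stages. For any $\varepsilon>0$, this gives a schedule with flow at least

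$$h+(h+1)F-\varepsilon=(h+1)(F+1)-1-\varepsilon .$$

This completes the induction.

*Part 3: passing to logic matrices.* Replace each levelling $E$ by $j$ repetitions of $R=(I+E)/2$, whose diagonal entries are at least $1/2$. Since $R^j=E+2^{-j}(I-E)\to E$, the loss of length is arbitrarily small for large $j$.

Next replace each $R$ by $(1-\varepsilon)R+\varepsilon Q^\circ$, where

$$Q^\circ=\frac12I+\frac{\mathbf 1\pi^\top}{4\,\pi^\top\mathbf 1}.$$

The resulting matrices are positive and reciprocal, with diagonal entries at least $1/2$ and row sums below one. They form an admissible family satisfying Assumption 3. The length of a fixed finite orbit is continuous in $\varepsilon$. We have thus obtained such families with $L$ arbitrarily close to $2F_*-1$, and Lemma 2, Item 2, completes the proof. ∎

### F. Proof of Corollary 1

A common stationary distribution satisfies Assumption 3 for small $\varepsilon$, so Statement 1 follows from Theorem 5.

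For Statement 2, the family is admissible, so $\kappa_\varepsilon=L$ by Lemma 2. Every orbit has $\|\mu_t\|_1=(1-\varepsilon)^t$, which gives $L\le2/\varepsilon$.

Suppose that the stationary distributions of $P_1$ and $P_2$ are at $\ell_1$ distance $g>0$. Choose $T$, independent of $\varepsilon$, such that $T$ steps of either matrix bring every probability vector within $g/4$ of that matrix's stationary distribution. Alternate blocks of $T$ steps of $(1-\varepsilon)P_1$ and $(1-\varepsilon)P_2$. For $j\ge1$,

$$\|\mu_{(j+1)T}-\mu_{jT}\|_1\ge(1-\varepsilon)^{jT}\,(g/2-T\varepsilon).$$

For small $\varepsilon$, summing over $j$ gives $L\ge(g/2-T\varepsilon)(1-\varepsilon)^T/(T\varepsilon)$. ∎

## References

[1] M. H. DeGroot, "Reaching a consensus," *Journal of the American Statistical Association*, vol. 69, pp. 118–121, 1974.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *Journal of Mathematical Sociology*, vol. 15, pp. 193–206, 1990.

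[3] S. E. Parsegov, A. V. Proskurnikov, R. Tempo, and N. E. Friedkin, "Novel multidimensional models of opinion dynamics in social networks," *IEEE Transactions on Automatic Control*, vol. 62, pp. 2270–2285, 2017.

[4] N. E. Friedkin, A. V. Proskurnikov, R. Tempo, and S. E. Parsegov, "Network science on belief system dynamics under logic constraints," *Science*, vol. 354, pp. 321–326, 2016.

[5] M. Ye, J. Liu, L. Wang, B. D. O. Anderson, and M. Cao, "Consensus and disagreement of heterogeneous belief systems in influence networks," arXiv:1812.05138, 2018.

[6] Y. Luan, M. A. Razaq, X. Wu, and C. Altafini, "Signed DeGroot–Friedkin dynamics with interdependent topics," arXiv:2604.12685, 2026.

[7] I. Tellechea Coluccio, M. Petrache, and A. Abeliuk, "Opinion dynamics across coupled topics: A multidimensional Friedkin–Johnsen model of polarization, disagreement, and algorithmic filtering," arXiv:2612.37380, 2026.

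[8] J. M. Harrison and D. M. Kreps, "Speculative investor behavior in a stock market with heterogeneous expectations," *Quarterly Journal of Economics*, vol. 92, pp. 323–336, 1978.

[9] G. P. Harmer and D. Abbott, "Losing strategies can win by Parrondo's paradox," *Nature*, vol. 402, p. 864, 1999.

[10] B. Golub and S. Morris, "Expectations, networks, and conventions," arXiv:2009.13802, 2020.

[11] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Transactions on Automatic Control*, vol. 58, pp. 214–218, 2013.

[12] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207, 2018.

[13] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," in *Proc. 31st IEEE Symposium on Foundations of Computer Science*, 1990, pp. 346–354.

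[14] O. Häggström and T. Hirscher, "Water transport on graphs," arXiv:1504.03978, 2015.

[15] T. Fritz and N. Rivera, "Dynamics from iterated averaging," arXiv:2508.21416, 2025.

[16] I. Halperin, "The product of projection operators," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 23, pp. 96–99, 1962.
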